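\documentclass[letterpaper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\hg}{\hat{\boldsymbol{\gamma}}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\hG}{\hat{\mathbf{\Gamma}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\tA}{\hat\tau_1^{(A)}}

\title{\Large\textbf{The worst-case value of link-tracing in a cluster sample: minimax estimation of the size of a hidden population without a model for the links}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
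\maketitle

\begin{abstract}
In the design of F\'elix-Medina and Thompson (2004), $n$ out of $N$ sites frequented by a hidden population are drawn at random, their members are counted, and the people whom they name are also observed. The usual estimators rest on a probability model for the names. We ask how much the names are worth without such a model. The network is fixed and arbitrary, each site has at most $K$ members, and the sample is expected to miss at most a fraction $\varepsilon$ of the people who belong to the $N$ sites. We determine the asymptotic minimax mean squared error for the number of these people, including its constant. If $n\to\infty$ and $n/N\to0$, it is
\[
\frac{K^2N^2}{n}\left\{1+\sqrt{\frac{1-\varepsilon}{\varepsilon\ln(1/\varepsilon)}}\,\right\}^{-2}.
\]
A similar formula holds if $n/N\to f\in(0,1)$ and $\varepsilon$ is an integer power of $1-f$. The risk is attained by a linear estimator that is design-unbiased for every network. It cannot be lowered by disclosing the inclusion probabilities of the sampled people or by tracing further waves. We also construct an estimator that attains it without knowledge of $\varepsilon$, together with a confidence interval that is asymptotically valid uniformly over all networks and has the smallest possible worst-case expected length.
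\end{abstract}

\section{Introduction}

People who use drugs, sell sex or have no home seldom appear on a list from which they could be sampled. They do know one another, and link-tracing sampling (LTS) exploits this by asking those who have been found to name others. The difficulty is that the probability of observing a person then depends on a network that is largely unobserved. See Cheng et al.\ (2020) for a review of methods of estimating the size of such populations.

F\'elix-Medina and Thompson (2004) combined LTS with a simple random sample of sites. They derived maximum likelihood estimators from a multinomial model for the sizes of the sites and a model of independent, homogeneous links. F\'elix-Medina and Monjardin (2006) gave a Bayesian-assisted treatment, and F\'elix-Medina et al.\ (2015) allowed the link-probabilities to vary between people. F\'elix-Medina (2015) proved consistency and asymptotic normality of the unconditional and conditional maximum likelihood estimators under a general parametric model, in which different people are linked independently and the number of sites is fixed. Later, F\'elix-Medina (2024) considered Horvitz--Thompson estimators and multiplicity estimators of the type introduced by Birnbaum and Sirken (1965). The quantities that these require are not observed, and he estimated them from a Bayesian model.

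For initial samples of individuals, design-based estimators were developed by Frank and Snijders (1994) and Vincent and Thompson (2017). Vincent (2017) proved consistency of an estimator of this kind when the numbers of nominations made and received are bounded. Minimax theory is well developed for sampling without links: see Bickel and Lehmann (1981), Hodges and Lehmann (1982) and, for unbiased estimators under general designs, Aronow and Lopatto (2026). Kandiros et al.\ (2026) study the corresponding problem for causal effects in network experiments. We know of no earlier determination of a minimax constant for a link-tracing design.

The design of F\'elix-Medina and Thompson raises a question of its own. The number $\tau_1$ of people covered by the frame of sites can be estimated without any names, by expanding the counts in the sampled sites. How much can the names be \emph{guaranteed} to improve on this? In this work we answer that question for fixed networks that are restricted only through the expected fraction of people missed. No independence is assumed, and a single site may name the whole population. We find the asymptotic minimax risk, least favorable populations, an unbiased estimator that attains the risk, and an adaptive estimator with a uniformly valid confidence interval. Our estimators are built on the draw-by-draw principle of Raj (1956), which Salehi and Seber (1997) applied to adaptive cluster sampling, where the size of each sampled network is observed. The new elements are the weights, their optimality over all networks, and the proof that they can be estimated without any bound on the degrees.

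The paper is organized as follows. Section 2 describes the design and the classes of populations. Section 3 defines the estimators and gives bounds that hold for every $n$ and $N$. Section 4 contains the main results, which are the minimax theorem and its adaptive version. Section 5 deals with confidence intervals. Section 6 discusses the scope of the results, and shows why they can have no analogue for the people outside the frame.

\section{Sampling design and classes of populations}

We keep the notation of F\'elix-Medina (2015). A finite population $U$ consists of a portion $U_1$ of $\tau_1$ people, each of whom belongs to exactly one of the sites $A_1,\ldots,A_N$, and a portion $U_2$ of $\tau_2$ people who belong to none. The site $A_a$ has $M_a\ge0$ members. A person is \emph{linked} to a site if some member of that site would name him or her. We regard memberships and links as fixed, and the word ``population'' includes them.

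Sites with labels $a_1,\ldots,a_n$, $2\le n<N$, are drawn one at a time by simple random sampling without replacement. If the order was not recorded, a random order is assigned. We observe the $M=\sum_{i}M_{a_i}$ members of these sites and everybody who is linked to one of them. For each observed person we learn the sampled sites to which he or she is linked, and whether he or she is in a particular sampled site, in the rest of $U_1$, or in $U_2$. Identities serve only to match records. An estimator is any function of $a_1,\ldots,a_n$ and of the numbers of records of each type. Unless a prior distribution is mentioned, probabilities, expectations $E$ and variances $V$ refer to the selection of the sites.

We say that $j\in U_1$ is \emph{tied} to a site if $j$ belongs to it or is linked to it. Let $d_j\ge1$ be the number of sites in the frame to which $j$ is tied. This number is not observed. Put $N_i=N-i+1$ and $x_+=\max(x,0)$. A person tied to $d$ sites is missed by the first $i$ draws with probability
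\[
Q_i(d)=\binom{N-d}{i}\Big/\binom Ni=\prod_{l=1}^i\left(1-\frac d{N_l}\right)_+ .
\]
Thus the expected fraction of $U_1$ that the sample misses is $\tau_1^{-1}\sum_{j\in U_1}Q_n(d_j)$.

For a positive integer $K$, let $\cP(K)$ be the class of all populations with $M_a\le K$ for every $a$. For an integer $D$ with $1\le D\le N-n$, let $\cP(K,D)$ be the subclass in which
\begin{equation}\label{class}
\sum_{j\in U_1}Q_n(d_j)\le\tau_1Q_n(D).
\end{equation}
In words, the expected missed fraction is at most what it would be if everybody were tied to $D$ sites. This is a condition on an average, and it allows for people whom nobody names. Notice that $\cP(K,1)=\cP(K)$. Our object is the minimax risk
\[
\mathcal R(K,D)=\inf_T\sup_{U\in\cP(K,D)}E(T-\tau_1)^2,
\]
where $T$ ranges over all estimators, biased or not.

One structure will play a special role. A \emph{group} is a set of $D$ nonempty sites of equal size such that all their members are tied to exactly these $D$ sites, and nobody else is tied to any of them.

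\section{Design-based estimators of $\tau_1$}

\subsection{Draw-by-draw estimators}

Let $\cF_i$ be the $\sigma$-field generated by $a_1,\ldots,a_i$. Let $C_{i-1}$ be the number of people in $U_1$ who are tied to at least one of the first $i-1$ sampled sites. Let $u_i(a)$ be the number of members of $A_a$ who are tied to none of them. The statistics
\[
X_i=C_{i-1}+N_i\,u_i(a_i),\qquad Y_i=\sum_{l<i}M_{a_l}+N_iM_{a_i},\qquad i=1,\ldots,n,
\]
can be computed from the data. The second is the statistic of Raj (1956). The first expands only those members of the new site who have not already been named.

Given $\cF_{i-1}$, the label $a_i$ is uniform on the $N_i$ remaining labels. Over these labels $u_i(a)$ sums to $\tau_1-C_{i-1}$, and $M_a$ sums to $\tau_1-\sum_{l<i}M_{a_l}$. Therefore, for every population,
\begin{equation}\label{mart}
E(X_i\mid\cF_{i-1})=E(Y_i\mid\cF_{i-1})=\tau_1 .
\end{equation}
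In $\cP(K)$, each of $X_i-\tau_1$ and $Y_i-\tau_1$ is a difference of two numbers in $[0,KN]$, and so has absolute value at most $KN$.

\subsection{Weighted estimators and their variances}

For $1\le d\le N-n$ define
\begin{equation}\label{weights}
v_d=\frac{d\,Q_n(d)}{1-Q_n(d)},\qquad
w_i(d)=\frac{v_d}{N_iQ_i(d)}=\frac{1/Q_i(d)-1/Q_{i-1}(d)}{1/Q_n(d)-1}.
\end{equation}
The weights $w_1(d),\ldots,w_n(d)$ are positive and sum to one. By telescoping,
\[
\frac{N_l}{d}\,w_l(d)+\sum_{i>l}w_i(d)=\frac1{1-Q_n(d)},\qquad l=1,\ldots,n .
\]
For $d=1$ we have $v_1=(N-n)/n$, and this identity says that $\sum_iw_i(1)Y_i$ is the ordinary expansion estimator $NM/n$. For $d=D$ it says that, in a population made up of groups, $\sum_iw_i(D)X_i$ is the Horvitz--Thompson estimator. For $0\le\lambda\le1$ we define
\begin{equation}\label{est}
\hat\tau_1^{(\lambda,D)}=\lambda\sum_{i=1}^nw_i(D)X_i+(1-\lambda)\frac{NM}{n}.
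\end{equation}

Condition (\ref{class}) concerns only the end of the sampling. The next lemma shows that it controls every earlier stage as well.

\begin{lemma}\label{lem:comp}
Let $c_j\ge0$ for $j\in U_1$. If $\sum_jc_jQ_n(d_j)\le Q_n(D)\sum_jc_j$, then $\sum_jc_jQ_i(d_j)\le Q_i(D)\sum_jc_j$ for $i=0,\ldots,n$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial, so fix $i\ge1$. We have $Q_n(d)=r(d)Q_i(d)$, where $r(d)=\prod_{l=i+1}^n(1-d/N_l)_+$ is nonincreasing and $r(D)>0$. Put $\kappa=i/\{n\,r(D)\}$ and $g(d)=Q_i(d)-\kappa Q_n(d)$. For $d<N$ we have $Q_i(d)-Q_i(d+1)=iQ_i(d)/(N-d)$, and likewise with $n$ in place of $i$. Hence
\[
g(d+1)-g(d)=\frac{i\,Q_i(d)}{N-d}\left\{\frac{r(d)}{r(D)}-1\right\}.
\]
This is nonnegative for $d\le D$ and nonpositive for $d\ge D$, so $g$ is largest at $D$. That is,
\[
Q_i(d)-Q_i(D)\le\kappa\{Q_n(d)-Q_n(D)\},\qquad d=1,\ldots,N .
\]
Set $d=d_j$, multiply by $c_j$ and sum over $j$.
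\end{proof}

To state the variance bound, put $\rho=(N-n+1)/(N-n+1-D)$ and, for $0\le p\le1$,
\begin{equation}\label{B}
\begin{split}
B(p)&=K^2N\min_{0\le\lambda\le1}\left\{\lambda^2p\,v_D+(1-\lambda)^2(1-p)v_1\right\}\\
&=K^2N\left\{\frac1{p\,v_D}+\frac1{(1-p)v_1}\right\}^{-1},
\end{split}
\end{equation}
with $B(0)=B(1)=0$. By the Cauchy--Schwarz inequality, the maximum of $B$ is
\begin{equation}\label{Bstar}
B^*=K^2N\left(v_1^{-1/2}+v_D^{-1/2}\right)^{-2}.
\end{equation}

\begin{theorem}\label{th:upper}
The estimator $\hat\tau_1^{(\lambda,D)}$ is unbiased for $\tau_1$ in every population. If $U\in\cP(K,D)$, then
\begin{equation}\label{varbound}
V\bigl(\hat\tau_1^{(\lambda,D)}\bigr)\le\rho K\left\{\lambda^2v_D\,\tau_1+(1-\lambda)^2v_1(KN-\tau_1)\right\}.
\end{equation}
In particular, for $\lambda^*=\sqrt{v_1}/(\sqrt{v_1}+\sqrt{v_D})$ the variance of $\hat\tau_1^{(\lambda^*,D)}$ is at most $\rho B^*$ throughout $\cP(K,D)$.
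\end{theorem}

\begin{proof}
By (\ref{mart}), the error of the estimator is the sum of the martingale differences
\[
\Delta_i=\lambda w_i(D)(X_i-\tau_1)+(1-\lambda)w_i(1)(Y_i-\tau_1).
\]
So the estimator is unbiased and has variance $\sum_iE\Delta_i^2$. The variable $\Delta_i$ is obtained from
\[
N_i\left\{\lambda w_i(D)u_i(a_i)-(1-\lambda)w_i(1)(K-M_{a_i})\right\}
\]
by subtracting its conditional mean given $\cF_{i-1}$, which cannot increase the second moment. Both $u_i(a_i)$ and $K-M_{a_i}$ lie in $[0,K]$. Dropping the nonpositive cross term, we get
\[
E\Delta_i^2\le KN_i^2\left\{\lambda^2w_i(D)^2\,Eu_i(a_i)+(1-\lambda)^2w_i(1)^2\,E(K-M_{a_i})\right\}.
\]
By Lemma \ref{lem:comp} with $c_j=1$,
\[
N_i\,Eu_i(a_i)=E(\tau_1-C_{i-1})=\sum_jQ_{i-1}(d_j)\le\tau_1Q_{i-1}(D).
\]
Also $N_iE(K-M_{a_i})=(KN-\tau_1)Q_{i-1}(1)$. Finally, for $d\le D$, (\ref{weights}) gives
\begin{equation}\label{sumw}
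\sum_{i=1}^nw_i(d)^2N_iQ_{i-1}(d)=v_d\sum_{i=1}^nw_i(d)\frac{N_i}{N_i-d}\le\rho\,v_d .
\end{equation}
Using this with $d=D$ and $d=1$ proves (\ref{varbound}). For $\lambda=\lambda^*$, both $\lambda^2v_D$ and $(1-\lambda)^2v_1$ equal $B^*/(K^2N)$.
\end{proof}

The constant $v_D$ already has an extremal meaning when $n$ and $N$ are fixed and the sites may be arbitrarily large. Let $M(j)$ denote the size of the site to which $j$ belongs.

\begin{corollary}\label{cor:fixed}
Consider all populations, with sites of any size, in which $\sum_jM(j)Q_n(d_j)\le Q_n(D)\sum_aM_a^2$. Let $v^*$ be the infimum of the constants $v$ for which some estimator is unbiased and has variance at most $v\sum_aM_a^2$ in all these populations. Then $v_D\le v^*\le\rho\,v_D$.
\end{corollary}

\begin{proof}
In the previous proof take $\lambda=1$ and use $u_i(a)^2\le M_au_i(a)$. Since $\sum_jM(j)=\sum_aM_a^2$, Lemma \ref{lem:comp} with $c_j=M(j)$ gives
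\[
N_iE\{M_{a_i}u_i(a_i)\}=\sum_jM(j)Q_{i-1}(d_j)\le Q_{i-1}(D)\sum_aM_a^2 .
\]
The upper bound now follows from (\ref{sumw}).

Conversely, let $T$ have the stated properties with constant $v$. It has mean and variance zero in the empty population, so $T=0$ whenever all the sampled sites are empty. In a population that consists of one group, this event has probability $Q_n(D)$. The Cauchy--Schwarz inequality then gives $ET^2\ge\tau_1^2/\{1-Q_n(D)\}$. Since $\tau_1^2=D\sum_aM_a^2$ in that population, $V(T)\ge v_D\sum_aM_a^2$.
\end{proof}

\begin{remark}
As in Murthy (1957), the estimator (\ref{est}) can be averaged over the orderings of the sample. This preserves unbiasedness and the variance bounds, and it needs no enumeration. A person in $U_1$ who is tied to exactly $r\ge1$ sampled sites contributes $1-\binom{n-r}{i-1}/\binom n{i-1}$ to the average of $X_i$. A member of a sampled site contributes a further $(N_i/n)\binom{n-r}{i-1}/\binom{n-1}{i-1}$.
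\end{remark}

\subsection{An estimator with estimated weights}

In practice $D$ is unknown. The following estimator uses only the bound $K$. Put
\[
s^2=K^2N^2/n,\qquad J=\lceil\ln n\rceil .
\]
Divide $1,\ldots,n$ into blocks $H_1,\ldots,H_J$ of consecutive integers whose sizes $n_b$ differ by at most one. Let $\mathbf T_b$ be the mean of the vectors $\mathbf t_i=(X_i,Y_i)'$ over $i\in H_b$, and stack these means in $\mathbf T\in\mathbb R^{2J}$. Every coordinate of $\mathbf T$ is unbiased for $\tau_1$. Let $\hat{\mathbf\Sigma}$ be the block-diagonal matrix with blocks
\[
n_b^{-2}\sum_{i\in H_b}(\mathbf t_i-\mathbf T_b)(\mathbf t_i-\mathbf T_b)',\qquad b=1,\ldots,J .
\]
With $\mathbf S=\hat{\mathbf\Sigma}+(s^2/J)\mathbf I$ and $\mathbf 1=(1,\ldots,1)'$, define
\begin{equation}\label{adapt}
\hat V=\frac1{\mathbf 1'\mathbf S^{-1}\mathbf 1},\qquad \hg=\hat V\,\mathbf S^{-1}\mathbf 1,\qquad \tA=\hg'\mathbf T .
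\end{equation}
This is generalized least squares with a ridge term. The vector $\hg$ minimizes $\bg'\mathbf S\bg$ subject to $\mathbf 1'\bg=1$, and the minimum is $\hat V$.

\section{Asymptotic minimax properties of the estimators}

We first fix the asymptotic framework. Next we prove a lower bound for all estimators that matches Theorem \ref{th:upper}. Finally we show that $\tA$ attains this bound simultaneously for all levels of coverage and all values of $\tau_1/(KN)$.

\subsection{Basic assumptions}

The integers $N$, $D$ and $K$ may depend on $n$. We will use the following assumptions.
\begin{description}
\item[A.] $n\to\infty$ and $n/N\to f$, where $0\le f<1$.
\item[B.] $Q_n(D)\to\varepsilon$, where $0<\varepsilon<1$.
\end{description}
Nothing is assumed about $K$, so the sites may remain small or grow at any rate.

Suppose that A and B hold. Since $Q_n(D)\le e^{-nD/N}$, we have $D=O(N/n)$. Hence $\rho\to1$ and $\ln Q_n(D)\sim-D\sum_{l\le n}N_l^{-1}$. It follows that
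\begin{equation}\label{c}
\frac{nD}N\to c,\qquad\text{where}\qquad c\int_0^1\frac{dt}{1-ft}=\ln\frac1\varepsilon .
\end{equation}
If $f=0$, then $c=\ln(1/\varepsilon)$ and every $\varepsilon\in(0,1)$ can occur. If $f>0$, then $D$ is eventually constant, $c=fD$ and $\varepsilon=(1-f)^D$. In both cases, uniformly in $p\in(0,1)$,
\begin{equation}\label{I}
\frac{B(p)}{s^2}\to\frac1{I(p)},\qquad I(p)=\frac{1-\varepsilon}{c\,\varepsilon\,p}+\frac1{(1-f)(1-p)} .
\end{equation}

\subsection{Asymptotic minimax risk}

Fix $0<p_1<p_2<1$ and consider the following prior distribution. Choose $G$ uniformly among the integers $g$ with $p_1\le gD/N\le p_2$. Then choose uniformly a collection of $G$ disjoint sets of $D$ sites, and make each set a group with $K$ members per site. All other sites are empty, and so is $U_2$. Everybody has $d_j=D$, so the population is in $\cP(K,D)$, and $\tau_1=KDG$.

We enlarge the data by disclosing which sites form each group that meets the sample. The enlarged data determine the original data. Let $k$ be the number of these groups and $m$ the number of sampled sites that are empty. There are $N!/\{g!\,(D!)^g(N-gD)!\}$ collections of $g$ groups. Those that agree with the enlarged data are obtained by placing $g-k$ groups among the other $N-kD-m$ sites. The likelihood of $g$ is therefore proportional to
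\[
\frac{g!}{(g-k)!}\,\frac{(N-gD)!}{(N-gD-m)!}.
\]
Thus the posterior probability that $\tau_1/(KN)$ equals a point $x=gD/N$ of $[p_1,p_2]$ is proportional to $e^{\ell(x)}$, where
\[
\ell(x)=\sum_{i=0}^{k-1}\ln\left(x-\frac{iD}N\right)+\sum_{i=0}^{m-1}\ln\left(1-x-\frac iN\right).
\]
We put $\ell(x)=-\infty$ if the argument of some logarithm is not positive. Then $\ell$ is a concave function of the real variable $x$. The next lemma is a Bernstein--von Mises statement for this posterior.

\begin{lemma}\label{lem:post}
Assume A and B, and let $p_1<p<p_2$. Along any sequence of data with
\begin{equation}\label{lln}
kD/N\to(1-\varepsilon)p\qquad\text{and}\qquad m/n\to1-p,
\end{equation}
the posterior distribution of $\tau_1/s$, suitably centered, converges to the normal distribution with mean zero and variance $1/I(p)$. Its variance converges to $1/I(p)$.
\end{lemma}

\begin{proof}
For $x$ in a small neighborhood of $p$ and $n$ large, the arguments of the logarithms are bounded away from zero, because $\varepsilon p>0$ and $(1-f)(1-p)>0$. By (\ref{c}) and convergence of Riemann sums, $\ell'/n\to\phi$ and $\ell''/n\to\phi'$ uniformly on that neighborhood, where
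\[
\phi(x)=\frac1c\int_0^{(1-\varepsilon)p}\frac{dt}{x-t}-\int_0^{1-p}\frac{dt}{1-x-ft}.
\]
Direct integration gives
\[
\phi(p)=\frac1c\ln\frac1\varepsilon-\int_0^1\frac{dt}{1-ft}=0,\qquad\phi'(p)=-I(p).
\]
Hence the maximizer $\hat x$ of $\ell$ tends to $p$. By Taylor's formula,
\[
\ell(\hat x+y/\sqrt n)-\ell(\hat x)\to-I(p)y^2/2
\]
uniformly for bounded $y$. By concavity, for large $n$ the left-hand side is at most $-I(p)|y|/4$ for all $|y|\ge1$.

The variable $y=(\tau_1-KN\hat x)/s=\sqrt n\{\tau_1/(KN)-\hat x\}$ takes values in a lattice of mesh $\sqrt nD/N\to0$, restricted to an interval whose endpoints tend to $\pm\infty$. The normalizing constant, the distribution function and the first two moments of its posterior are therefore given by Riemann sums with a common exponential bound on their tails. They converge to the corresponding normal integrals.
\end{proof}

\begin{theorem}\label{th:minimax}
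Assume A and B.
\begin{description}
\item[(i)] For any $0<p_1<p_2<1$,
\[
\liminf_{n\to\infty}\ \inf_T\ \sup_{\substack{U\in\cP(K,D)\\ p_1\le\tau_1/(KN)\le p_2}}\frac{E(T-\tau_1)^2}{s^2}\ \ge\ \max_{p_1\le p\le p_2}\frac1{I(p)} .
\]
\item[(ii)] The minimax risk satisfies
\begin{equation}\label{main}
\mathcal R(K,D)\sim B^*\sim\frac{K^2N^2}{n}\left\{\frac1{\sqrt{1-f}}+\sqrt{\frac{1-\varepsilon}{c\,\varepsilon}}\,\right\}^{-2},
\end{equation}
and the unbiased estimator $\hat\tau_1^{(\lambda^*,D)}$ is asymptotically minimax.
\end{description}
\end{theorem}

\begin{proof}
The supremum in (i) is at least the Bayes risk with the enlarged data, which is the expected posterior variance of $\tau_1/s$. Let $p$ be uniform on $(p_1,p_2)$, and generate $G$ from $p$ by the quantile transformation. Since $D/N\to0$, we have $GD/N\to p$ for every $p$.

Given the population, $k$ is a sum of $G$ indicators with mean $1-Q_n(D)$. Their covariances are $Q_n(2D)-Q_n(D)^2\le0$, so the variance of $kD/N$ is at most $GD^2/N^2\le D/N$. The variable $m$ is hypergeometric, with mean $n(1-GD/N)$ and variance at most $n$. Thus (\ref{lln}) holds in probability for each $p$. By Lemma \ref{lem:post}, the posterior variance tends to $1/I(p)$ in probability.

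By Fatou's lemma, the lower limit of the Bayes risk is at least the average of $1/I$ over $(p_1,p_2)$. The same argument applies to every subinterval of $[p_1,p_2]$. Since $1/I$ is continuous, (i) follows.

Take $[p_1,p_2]$ to contain the maximizer of $1/I$ on $(0,1)$. Then (i) and (\ref{I}) give $\mathcal R(K,D)\ge\{1+o(1)\}B^*$. Theorem \ref{th:upper} gives the reverse inequality, because $\rho\to1$. The last expression in (\ref{main}) comes from (\ref{Bstar}) and (\ref{c}).
\end{proof}

Suppose now that $f=0$, and fix any $\varepsilon\in(0,1)$. Choose $D$ with $Q_n(D+1)<\varepsilon\le Q_n(D)$. The populations in $\cP(K)$ whose expected missed fraction is at most $\varepsilon$ form a class between $\cP(K,D+1)$ and $\cP(K,D)$. Both classes satisfy B, since $Q_n(D+1)/Q_n(D)=1-n/(N-D)\to1$. This proves the formula in the abstract.

Without link-tracing, the minimax risk for the total of $N$ numbers in $[0,K]$ is asymptotic to $K^2Nv_1/4$ (Hodges and Lehmann, 1982). For $f=0$, therefore, link-tracing multiplies the minimax risk by $4\psi/(1+\sqrt\psi)^2$, where
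\[
\psi=\lim\frac{v_D}{v_1}=\frac{\varepsilon\ln(1/\varepsilon)}{1-\varepsilon}.
\]
The number $\psi$ itself is the corresponding factor in Corollary \ref{cor:fixed}. Some values are the following.
\[
\begin{array}{l|cccc}
\varepsilon&0.50&0.25&0.10&0.01\\\hline
\psi&0.69&0.46&0.26&0.05\\
4\psi/(1+\sqrt\psi)^2&0.83&0.66&0.45&0.13
\end{array}
\]

\begin{remark}
Under the prior, the enlarged data determine the site, all the links and the inclusion probability of every observed person. Moreover, no observed person is named by, or names, an unobserved one. Theorem \ref{th:minimax} therefore remains true if all this information is supplied and links are traced for any number of waves.
\end{remark}

\begin{remark}
The Horvitz--Thompson estimator with the true inclusion probabilities $1-Q_n(d_j)$ is not even uniformly consistent on $\cP(K,D)$. Let every site have $K$ members, and let each person be tied to his or her own site and to $A_1,\ldots,A_D$ only. With probability tending to $\varepsilon$, none of these $D$ sites is drawn. The estimate is then $nK/\{1-Q_n(D+1)\}$, whose ratio to $\tau_1$ tends to $f/\{1-(1-f)\varepsilon\}<1$.
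\end{remark}

\subsection{Asymptotic minimaxity of the estimator with estimated weights}

The usual justification of estimated weights is that they approach nonrandom values. That argument is not available here. If one site names half of the population, the conditional variances of the $X_i$ depend on whether and when that site is drawn, and they remain random in the limit. We will use instead that the \emph{total} influence of the draws is bounded in every network. The symmetry argument behind this is of the kind used for deleted estimates by Rogers and Wagner (1978) and Chatterjee et al.\ (2025).

For $U\in\cP(K)$ put $\xi_i=(X_i-\tau_1,\,Y_i-\tau_1)'/(KN)$. Then $\xi=(\xi_1,\ldots,\xi_n)$ lies in $\cX=([-1,1]^2)^n$. We give $\cX$ the distance $n^{-1}\sum_l|x_l-y_l|$, where $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:swap}
Let $U\in\cP(K)$. For $i=1,\ldots,n$, let $F_i:\cX\to\mathbb C^2$ be a function that is determined by $a_1,\ldots,a_{i-1}$ and has Lipschitz constant at most $\Lambda$. Then
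\[
\left|\sum_{i=1}^nE\{F_i(\xi)'\xi_i\}\right|\le16\Lambda .
\]
\end{lemma}

\begin{proof}
Continue the draws to a uniformly random ordering $a_1,\ldots,a_N$ of the frame. Fix $i$, and choose $r$ uniformly from $\{i,\ldots,N\}$, independently of the ordering. Let $\xi^{(i)}$ be the value of $\xi$ after $a_i$ and $a_r$ are exchanged. Given $\cF_i$, the new ordering is uniform among those that begin with $a_1,\ldots,a_{i-1}$. Hence $\xi^{(i)}$ and $a_i$ are conditionally independent given $\cF_{i-1}$, and (\ref{mart}) gives $E\{F_i(\xi^{(i)})'\xi_i\}=0$. The quantity to be bounded is therefore at most
\begin{equation}\label{infl}
\frac{\sqrt2\,\Lambda}{n}\sum_{i=1}^n\sum_{l=1}^nE\bigl|\xi_l-\xi_l^{(i)}\bigr| .
\end{equation}

Condition on $r$. The vector $\xi_l$ depends only on $a_l$ and on the set $\{a_1,\ldots,a_{l-1}\}$. It is unchanged by the exchange if $l<i$ or $l>r$, and it changes by at most $2\sqrt2$ if $l=i$ or $l=r$.

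Let $i<l<r$. Then $Y_l$ changes by at most $K$. Call a person in $U_1$ \emph{affected} if he or she is observed in the first $l-1$ draws of one ordering but not of the other. An affected person is tied to exactly one of the $l$ sites with labels $a_1,\ldots,a_{l-1},a_r$, and its label is $a_i$ or $a_r$. Given $a_l$ and the unordered set of these $l$ labels, each person is thus affected with probability at most $2/l$. The change in $X_l$ is at most the number of affected people plus $N$ times the number of affected members of $A_{a_l}$. Its expectation is at most $4KN/l$. Consequently, the conditional expectation of $|\xi_l-\xi_l^{(i)}|$ is at most $4/l+1/N\le5/l$.

The double sum in (\ref{infl}) is therefore at most $4\sqrt2\,n+\sum_l\sum_{i<l}5/l\le11n$, and $11\sqrt2<16$.
\end{proof}

We now set up notation for this subsection and the next section. For $i\in H_b$, let $\be_i\in\mathbb R^{2J}$ have $\sqrt n\,\xi_i/n_b$ as its $b$-th pair of coordinates and zeros elsewhere. Put
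\[
\bZ_i=\sum_{l\le i}\be_l,\qquad\bG_i=\sum_{l\le i}\be_l\be_l',\qquad\hG=\hat{\mathbf\Sigma}/s^2,\qquad\hat v=\hat V/s^2 .
\]
Then $\bZ_i$ is a martingale and $\bZ_n=(\mathbf T-\tau_1\mathbf 1)/s$. Since $n_b\ge n/(2J)$, we have $|\be_i|\le3J/\sqrt n$ and $E|\bZ_n|^2\le9J^2$. Below, $C$ denotes constants that do not depend on $n$, $N$, $K$ or the population. We will use three facts.

\begin{description}
\item[(a)] Let $\mathbf z_b$ be the $b$-th pair of coordinates of $\bZ_n$. The matrix $\bG_n-\hG$ is block-diagonal with blocks $\mathbf z_b\mathbf z_b'/n_b$. So it is positive semidefinite, and its operator norm is at most $2J|\bZ_n|^2/n$.

\item[(b)] Call a function on $\cX$ \emph{regular} if its supremum norm and its Lipschitz constant are at most $CJ^C$. The defining formulas express $\bG_n$, $\hG$, $\hat v$ and $\hg$ as functions of $\xi$, and they make sense on all of $\cX$. The entries of $\bG_n$ and $\hG$ are formed from block averages of coordinates of $\xi$ and of their products, multiplied by $n/n_b\le2J$. Hence they are regular. At every point of $\cX$ the eigenvalues of $\hG+J^{-1}\mathbf I$ lie in $[J^{-1},4J+1]$. Hence its inverse is regular and $1/(2J^2)\le\hat v\le3$. It follows that $\hat v$, $\hg$ and $\bh=\hg/\sqrt{\hat v}$ are regular.

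\item[(c)] Let $\cE_i\in\cF_i$ be the event that all coordinates of $\bZ_i$ are at most $J^2$ in absolute value. By the inequality of Azuma (1967), a sum of martingale differences bounded by constants $c_l$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sum c_l^2)\}$. For each coordinate we can take $\sum c_l^2\le2J$. Hence $\Pr(\cE_i^c)\le4Je^{-J^3/4}$, which tends to zero faster than any power of $1/n$.
\end{description}

\begin{theorem}\label{th:adapt}
Assume A and fix $L\ge1$. Uniformly over $U\in\cP(K)$,
\begin{align}
E\bigl(\tA-\tau_1\bigr)^2&\le E\hat V+o(s^2),\label{or1}\\
E\hat V&\le\min_{\substack{0\le\lambda\le1\\1\le d\le LN/n}}V\bigl(\hat\tau_1^{(\lambda,d)}\bigr)+o(s^2).\label{or2}
\end{align}
Consequently, both $E\hat V$ and the mean squared error of $\tA$ are
\begin{description}
\item[(i)] at most $V(NM/n)+o(s^2)$, uniformly over $\cP(K)$;
\item[(ii)] at most $B\{\tau_1/(KN)\}+o(s^2)$, uniformly over $\cP(K,D)$, for every sequence $D$ that satisfies B.
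\end{description}
Thus the single estimator $\tA$ attains all the lower bounds in Theorem \ref{th:minimax}.
\end{theorem}

\begin{proof}
Since $\mathbf 1'\hg=1$, we have $(\tA-\tau_1)/s=\hg'\bZ_n$. Moreover,
\begin{equation}\label{square}
(\hg'\bZ_n)^2=\hg'\bG_n\hg+2\sum_{i=1}^n(\hg'\bZ_{i-1})(\hg'\be_i).
\end{equation}
Each term of the sum is bounded by $CJ^C$. By (c), multiplying the $i$-th term by the indicator of $\cE_{i-1}$ changes the expectation of the sum by $o(1)$. For $i\in H_b$ the resulting term is $F_i(\xi)'\xi_i$, where
\[
F_i(x)=\frac{\sqrt n}{n_b}\,1_{\cE_{i-1}}\,\{\hg(x)'\bZ_{i-1}\}\,\hg_b(x)
\]
and $\hg_b$ is the $b$-th pair of coordinates of $\hg$. Here $\bZ_{i-1}$ and $\cE_{i-1}$ are held at their actual values, so $F_i$ is determined by $a_1,\ldots,a_{i-1}$. By (b), its Lipschitz constant is at most $CJ^C/\sqrt n$. Lemma \ref{lem:swap} shows that the sum in (\ref{square}) has expectation $o(1)$. By (a) and (b),
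\[
\hg'\bG_n\hg\le\hg'\hG\hg+CJ^C|\bZ_n|^2/n\le\hat v+CJ^C|\bZ_n|^2/n .
\]
The last term has expectation $o(1)$, and (\ref{or1}) follows.

To prove (\ref{or2}), fix $\lambda$ and $d\le LN/n$. Let $\bg$ be the nonrandom vector whose $b$-th pair of coordinates is
\[
\Bigl(\lambda\sum_{i\in H_b}w_i(d),\ (1-\lambda)\sum_{i\in H_b}w_i(1)\Bigr).
\]
Its entries are nonnegative and sum to one. The minimizing property of $\hg$ and (a) give $\hat v\le\bg'\bG_n\bg+1/J$. The $\be_i$ are martingale differences, so
\[
E\hat V\le V(\bg'\mathbf T)+s^2/J .
\]

The estimator $\bg'\mathbf T$ is obtained from $\hat\tau_1^{(\lambda,d)}$ by replacing the weights $w_i(d)$ and $w_i(1)$ by their block averages. By A, uniformly in $i<n$ and $d\le LN/n$,
\[
\frac{w_{i+1}(d)}{w_i(d)}=\frac{N_i}{N_i-1-d}=1+O(1/n).
\]
So every weight is $O(1/n)$ and differs from its block average by $O\{1/(nJ)\}$. By (\ref{mart}) and orthogonality of martingale differences, both estimators have standard deviation $O(s)$, and their difference has standard deviation $O(s/J)$. Their variances therefore differ by $O(s^2/J)$, which proves (\ref{or2}).

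Statement (i) is the case $\lambda=0$. For (ii), take $L>c$ and $d=D$, and minimize (\ref{varbound}) over $\lambda$, recalling that $\rho\to1$ and $B^*=O(s^2)$.
\end{proof}

\section{Confidence intervals for $\tau_1$}

Although $\hat V/s^2$ may remain random in the limit, $\hat V$ can be used as an ordinary variance estimate. Let $\Phi$ be the standard normal distribution function, fix $0<\alpha<1$, and put $z=\Phi^{-1}(1-\alpha/2)$. The proof of part (i) below combines Lemma \ref{lem:swap} with a characteristic function argument of the type used for martingales by McLeish (1974).

\begin{theorem}\label{th:ci}
Assume A.
\begin{description}
\item[(i)] The interval $\tA\pm z\sqrt{\hat V}$ satisfies
\[
\liminf_{n\to\infty}\ \inf_{U\in\cP(K)}\Pr\Bigl\{\bigl|\tA-\tau_1\bigr|\le z\sqrt{\hat V}\Bigr\}\ge1-\alpha .
\]
\item[(ii)] Assume also B. The supremum over $\cP(K,D)$ of the expected length of this interval is $\{2z+o(1)\}\sqrt{B^*}$. For any interval whose coverage probability is at least $1-\alpha-o(1)$ uniformly over $\cP(K,D)$, that supremum is at least $\{2z+o(1)\}\sqrt{B^*}$.
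\end{description}
\end{theorem}

\begin{proof}
(i) Take any sequence of populations in $\cP(K)$. Put
\[
W=\frac{\tA-\tau_1}{\sqrt{\hat V}}=\bh'\bZ_n,\qquad\sigma^2=\bh'\bG_n\bh .
\]
By (b), $\sigma^2$ is a regular function of $\xi$. Since $\bh'\hG\bh\le1$, (a) gives $\sigma^2\le1+o_p(1)$.

Fix a real number $t$, write $\mathrm i=\sqrt{-1}$, and define
\[
\Psi_l=\exp\Bigl\{\mathrm it\,\bh'\bZ_l-\tfrac12t^2\bigl(\sigma^2-\bh'\bG_l\bh\bigr)_+\Bigr\},\qquad l=0,\ldots,n .
\]
Then $|\Psi_l|\le1$, $\Psi_0=e^{-t^2\sigma^2/2}$ and $\Psi_n=e^{\mathrm itW}$. Since $\bh'\bG_l\bh\le\sigma^2$, we have $\Psi_l=\Psi_{l-1}\exp(\mathrm iy_l+y_l^2/2)$, where $y_l=t\,\bh'\be_l$. Allowing constants to depend on $t$, we have $|y_l|\le CJ^C/\sqrt n$. Also $\exp(\mathrm iy+y^2/2)=1+\mathrm iy+O(|y|^3)$ as $y\to0$. Summing over $l$ gives
\begin{equation}\label{cf}
E\Psi_n-E\Psi_0=\mathrm it\sum_{l=1}^nE(\Psi_{l-1}\,\bh'\be_l)+o(1).
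\end{equation}

By (c), we may insert the indicator of $\cE_{l-1}$ in the $l$-th term. For $l\in H_b$ that term becomes $E\{F_l(\xi)'\xi_l\}$, where
\[
F_l(x)=\frac{\sqrt n}{n_b}\,1_{\cE_{l-1}}\exp\Bigl\{\mathrm it\,\bh(x)'\bZ_{l-1}-\tfrac12t^2\bigl(\sigma^2(x)-\bh(x)'\bG_{l-1}\bh(x)\bigr)_+\Bigr\}\,\bh_b(x).
\]
Here $\bZ_{l-1}$, $\bG_{l-1}$ and $\cE_{l-1}$ are held at their actual values. On $\cE_{l-1}$ the exponent is a regular function of $x$ with nonpositive real part. So $F_l$ has Lipschitz constant at most $CJ^C/\sqrt n$. By Lemma \ref{lem:swap} and (\ref{cf}),
\[
Ee^{\mathrm itW}-Ee^{-t^2\sigma^2/2}\to0 .
\]

Every subsequence has a further subsequence along which $\sigma$ converges in distribution to a random variable $\sigma_\infty\in[0,1]$. Along it, $W$ converges in distribution to $\sigma_\infty\zeta$, where $\zeta$ is standard normal and independent of $\sigma_\infty$. Hence, along it,
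\[
\liminf\Pr(|W|<z)\ge\Pr(|\sigma_\infty\zeta|<z)\ge1-\alpha .
\]
The sequence of populations was arbitrary, so (i) follows.

(ii) By Jensen's inequality and Theorem \ref{th:adapt}(ii), $E\sqrt{\hat V}\le\{1+o(1)\}\sqrt{B^*}$ uniformly over $\cP(K,D)$. It remains to prove the lower bound, which by (i) also applies to our interval.

Consider any interval with the stated coverage, and denote its length by $2s\delta$. Use the prior of Subsection 4.2, and let $\bar I$ be the maximum of $I$ on $[p_1,p_2]$. As shown in the proof of Theorem \ref{th:minimax}, (\ref{lln}) holds in probability. In Lemma \ref{lem:post} the limit is continuous, so the distribution functions converge uniformly. The posterior probability of the interval is therefore at most $2\Phi(\delta\bar I^{1/2})-1$ plus a bounded term that tends to zero in probability.

Take expectations over the prior and the sample. Since $\Phi$ is concave on $[0,\infty)$,
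\[
1-\alpha\le2\Phi\bigl(\bar I^{1/2}E\delta\bigr)-1+o(1).
\]
Thus $\liminf E\delta\ge z\bar I^{-1/2}$. The supremum of the expected length over $\cP(K,D)$ is at least $2sE\delta$. Let $[p_1,p_2]$ shrink to the minimizer of $I$ and use (\ref{I}).
\end{proof}

\section{Conclusions}

The names collected in this design have a value that does not depend on any model, and Theorem \ref{th:minimax} measures it. The guaranteed gain is moderate. With a small sampling fraction, a survey that is expected to find $90\%$ of $U_1$ still has $45\%$ of the minimax risk of a survey that collects no names.

It is instructive to compare this with the model-based theory. In F\'elix-Medina (2015) the expected missed fraction is $\varepsilon=(1-n/N)\pi_{\mathbf 0}^{(1)}$, where $\pi_{\mathbf 0}^{(1)}$ is the probability of being linked to no sampled site. The asymptotic variance of either maximum likelihood estimator is $\tau_1\varepsilon/(1-\varepsilon)$ plus a term due to the estimation of the link parameters. Apart from $\rho$, our bound (\ref{varbound}) for $\lambda=1$ is $KD$ times the first of these terms. The factor $KD$ is the number of people in a least favorable group, who are all found or all missed together. The independence assumption of the model excludes such groups.

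The restriction to $\tau_1$ cannot be removed. Take a population with at least $D$ nonempty sites, and add to $U_2$ a set of $t$ people who are all linked to the same $D$ of them and to no others. With probability $Q_n(D)$ the data do not change. Every estimator of $\tau_2$ or of $\tau_1+\tau_2$ therefore has mean squared error at least $Q_n(D)t^2/4$ in one of the two populations, and $t$ is arbitrary. Inference about the people outside the frame needs assumptions beyond coverage.

Three questions remain open. First, for $f>0$ we have found the constant only at the levels $\varepsilon=(1-f)^D$. At other levels our results only bracket the risk between its values at the two neighboring levels. Second, the adaptive results have remainders $o(K^2N^2/n)$, so they say little when $K$ is much larger than the typical size of a site. Third, Theorem \ref{th:upper} and Corollary \ref{cor:fixed} hold for every sample size, but the number of blocks and the ridge term in (\ref{adapt}) were chosen for the proofs. Their choice in small samples calls for a numerical study.

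\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\item Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal} 19, 357--367.
\item Bickel, P. J. and Lehmann, E. L. (1981). A minimax property of the sample mean in finite populations. \emph{Annals of Statistics} 9, 1119--1122.
\item Birnbaum, Z. W. and Sirken, M. G. (1965). Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. \emph{Vital and Health Statistics}, Series 2, No.\ 11.
\item Chatterjee, S., Diaconis, P. and Holmes, S. (2025). Estimating the size of a set using cascading exclusion. arXiv:2508.05901.
\item Cheng, S., Eck, D. J. and Crawford, F. W. (2020). Estimating the size of a hidden finite set: large-sample behavior of estimators. \emph{Statistics Surveys} 14, 1--31.
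\item F\'elix-Medina, M. H. (2015). Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: asymptotic properties of the estimators. arXiv:1506.06190.
\item F\'elix-Medina, M. H. (2024). Bayesian model assisted design-based estimators of the size, total and mean of a hard-to-reach population from a link-tracing sample with initial cluster sample. \emph{Statistics Canada International Symposium Series: Proceedings} (2022 Symposium).
\item F\'elix-Medina, M. H. and Monjardin, P. E. (2006). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations: a Bayesian-assisted approach. \emph{Survey Methodology} 32, 187--195.
\item F\'elix-Medina, M. H., Monjardin, P. E. and Aceves-Castro, A. N. (2015). Combining link-tracing sampling and cluster sampling to estimate the size of a hidden population in presence of heterogeneous link-probabilities. \emph{Survey Methodology} 41, 349--376.
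\item F\'elix-Medina, M. H. and Thompson, S. K. (2004). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations. \emph{Journal of Official Statistics} 20, 19--38.
\item Frank, O. and Snijders, T. (1994). Estimating the size of hidden populations using snowball sampling. \emph{Journal of Official Statistics} 10, 53--67.
\item Hodges, J. L. and Lehmann, E. L. (1982). Minimax estimation in simple random sampling. In \emph{Statistics and Probability: Essays in Honor of C. R. Rao}. North-Holland, Amsterdam.
\item Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.
\item Murthy, M. N. (1957). Ordered and unordered estimators in sampling without replacement. \emph{Sankhy\=a} 18, 379--390.
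\item Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association} 51, 269--284.
\item Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics} 6, 506--514.
\item Salehi, M. M. and Seber, G. A. F. (1997). Adaptive cluster sampling with networks selected without replacement. \emph{Biometrika} 84, 209--219.
\item Vincent, K. (2017). Recent advances on estimating population size with link-tracing sampling. arXiv:1709.07556.
\item Vincent, K. and Thompson, S. (2017). Estimating population size with link-tracing sampling. \emph{Journal of the American Statistical Association} 112, 1286--1295.
\end{list}

\end{document}
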